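# Tight Query Complexity of Estimating Kernel Stability

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kernel stability (KS), the largest spectral-norm change of the kernel matrix caused by deleting one example, was proposed by Liu *et al.* as a penalty for kernel selection. Its closed form reads all $n^2$ entries of the matrix, and its approximation was left open. We determine, up to absolute constants, how many kernel evaluations a randomized algorithm needs to tell KS at most $\beta_0$ from KS at least $\beta_1$, for unit-diagonal kernel matrices and all $1<\beta_0<\beta_1\le\sqrt n/2$. In particular: 1) relative error $\epsilon\le1/4$ at a KS value $\beta\in[2,\sqrt n/4]$ costs $\Theta(\min\{n^2,n^2/(\epsilon\beta^2)\})$ evaluations; 2) an approximation factor $\alpha\in[2,\sqrt n/6]$ costs $\Theta(n^2/\alpha^4)$, whereas methods that read whole columns, such as uniform or pivoted Nyström, need $\Omega(n^2/\alpha^2)$; and 3) there is a threshold across which the cost can fall by a polynomial factor. The lower bounds hold for the Gaussian kernel in dimension $2n$ and apply to algorithms that see the data only through kernel values. The matching algorithms have running times of the same order.**

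***Index Terms*—Kernel methods, kernel stability, lower bounds, model selection, Nyström method, query complexity.**

## I. Introduction

A model selection criterion must be evaluated once for every candidate kernel, so its cost matters. Liu *et al.* [1], [2] introduced kernel stability (KS) as a computable substitute for algorithmic stability. Their two criteria add a multiple of the empirical KS $\hat\beta$ to the training error or to the cross-validation error.

The practicality of these criteria rests on [1, Th. 7], which computes $\hat\beta$ in $O(n^2)$ time. In [1, Remark 9], this cost is judged too high for large samples, and the Nyström method and random projection are suggested without analysis.

In this paper, we determine how far the $O(n^2)$ bound can be improved by algorithms that query the kernel matrix. KS is a maximum over rows, so a single example can decide its value. However, a large row of a positive semidefinite matrix forces correlations among other examples, and these may be easier to find than the row itself. The balance between the two effects gives:

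1) the query complexity of testing the KS of a unit-diagonal matrix, with no logarithmic gap, for all thresholds $1<\beta_0<\beta_1\le\sqrt n/2$;
2) three Gaussian configurations that together are worst cases throughout this range;
3) optimal estimators for small relative error and for large approximation factors;
4) a polynomial separation between optimal algorithms and those that read whole columns.

### A. Related Work

*1) Kernel Query Complexity:* Cesa-Bianchi *et al.* [3] and Fernández *et al.* [4] bounded the number of kernel evaluations needed for training. We use their model, and like them we hide blocks in the matrix. Bhattacharjee *et al.* [5] approximated eigenvalues from random submatrices. Recently, Bhattacharjee *et al.* [6] showed that estimating the Frobenius norm of a positive semidefinite matrix takes $\Theta(n/\epsilon^2)$ entries. Neither the spectrum nor the Frobenius norm determines KS. We know of no earlier lower bound for KS.

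*2) Largest Row Sums:* Computing $\hat\beta$ amounts to maximizing a row sum of the squared kernel. Up to logarithms, row sampling with best-arm elimination [7], [8] gives $n^2/(\epsilon^2\hat\beta^2)$ evaluations, and so does the spectral guarantee for the Nyström method [9]. The strongest earlier tool we know is discrepancy-based thinning [10]–[12]. Applied to the squared kernel, it gives $n^2/(\epsilon\hat\beta^2)$ for relative error $\epsilon$ and $n^2/\alpha^2$ for a factor $\alpha$, up to polylogarithmic factors. Thus, the dependence $1/\epsilon$ is not itself new. We remove the logarithms, improve $n^2/\alpha^2$ to $n^2/\alpha^4$, and prove both bounds optimal.

Our small-gap algorithm borrows kernel control variates [13], the telescoping bound for online least squares [14], and a classical overshoot bound [15].

*3) Outlines:* Section II fixes the notation, and Section III states the main theorem. Sections IV and V give the lower and upper bounds. Section VI turns them into estimators. Section VII discusses their scope, and Section VIII concludes. The longer proofs are in the Appendices.

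## II. Preliminaries and Notations

Let $\mathbf K=[K(\mathbf x_i,\mathbf x_j)]_{i,j=1}^n$ be positive semidefinite, and write $\mathbf K_{ij}=\langle\phi_i,\phi_j\rangle$ with $\phi_i\in\mathbb R^n$. We call $\mathbf K$ *normalized* if its diagonal entries equal 1, as they do for the Gaussian kernel. Let $\mathbf K^i$ be $\mathbf K$ with its $i$th row and column set to zero.

*Definition 1 (Empirical KS [1]):* Let $\beta_{(i)}=\|\mathbf K-\mathbf K^i\|_2$. The empirical KS is $\hat\beta=\max_i\beta_{(i)}$.

By [1, Th. 7] and its proof,

$$\beta_{(i)}=\frac{\mathbf K_{ii}+\sqrt{\mathbf K_{ii}^2+4r_i}}{2},\qquad r_i=\sum_{j\ne i}\mathbf K_{ij}^2. \tag{1}$$

Hence $r_i=\beta_{(i)}^2-\mathbf K_{ii}\beta_{(i)}$, and a normalized matrix has $\max_ir_i=\hat\beta^2-\hat\beta$. For thresholds $1<\beta_0<\beta_1$, we put

$$b_0=\beta_0^2-\beta_0,\qquad b_1=\beta_1^2-\beta_1,\qquad b_*=\sqrt{(n-1)b_0}.$$

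*Definition 2 (Query Complexity):* A normalized matrix is *small* if $\hat\beta\le\beta_0$, that is, if all $r_i\le b_0$. It is *large* if $\hat\beta\ge\beta_1$, that is, if some $r_i\ge b_1$. We denote by $Q=Q(n,\beta_0,\beta_1)$ the least $q$ such that an adaptive randomized algorithm reading at most $q$ entries classifies every small or large matrix correctly with probability at least $2/3$.

The *cost* of an algorithm counts kernel evaluations, real arithmetic operations, and random draws. The symbols $O$, $\Omega$, $\Theta$, and $\asymp$ hide absolute constants, and $x_+=\max(x,0)$.

*Lemma 1:* If $\mathbf K$ is normalized, then for every index $i$ and index set $J$,

$$\sum_{j\in J}\mathbf K_{ij}^2\le\|\mathbf K_{JJ}\|_2 .$$

*Proof:* The left side is the quadratic form of $\sum_{j\in J}\phi_j\phi_j^T$ at the unit vector $\phi_i$. This matrix has the same nonzero eigenvalues as $\mathbf K_{JJ}$. ■

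## III. Query Complexity of KS

*Theorem 1:* Let $n\ge8$ and $1<\beta_0<\beta_1\le\sqrt n/2$. Then

$$Q\asymp\begin{cases}\min\left\{n^2,\ \dfrac{n^2}{b_1^2}+\dfrac{n^2b_0}{b_1(b_1-b_0)}\right\}&\text{if } b_1\le b_*,\\[3mm]\min\left\{n^2,\ \dfrac{n^2}{b_1^2}+\dfrac{n}{1+b_1-b_*}\right\}&\text{if } b_1>b_*.\end{cases}$$

The lower bound holds for Gaussian kernel matrices of points in $\mathbb R^{2n}$, with any fixed bandwidth. The upper bound also holds for the cost.

The proof is assembled at the end of Section V.

*Remark 1:* The change at $b_*$ is abrupt. For example, let $b_0=\sqrt n$. Then $Q\asymp n$ at $b_1=b_*$, whereas $Q\asymp\sqrt n$ at $b_1=b_*+\sqrt n=(1+o(1))b_*$. Up to $b_*$, moving one example can turn a small matrix into a large one. Beyond $b_*$, Lemma 1 forces the change to be visible elsewhere.

## IV. Lower Bounds

*Theorem 2:* Under the conditions of Theorem 1, consider Gaussian kernel matrices of $n$ points in $\mathbb R^{2n}$. Suppose that an algorithm is correct with probability at least $2/3$ on each large one. Suppose also that, on each one with $\hat\beta=\beta_0$, it answers correctly within $q$ evaluations with probability at least $2/3$. Then:

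1) $q\ge n^2/(3(b_1+2)^2)$, and $q\ge n^2/(3(b_1+2))$ if the algorithm reads only whole columns, at $n$ evaluations each;
2) $q\ge n/(12(1+(b_1-b_*)_+))$;
3) $q\ge n^2/(24m)$ with $m=\lceil162\,b_1(b_1-b_0)/b_0\rceil$, provided that $m\le n/2$.

The three bounds come from three ways of raising KS. The first merges a few vertices of a regular simplex. The second moves a few vertices toward its center. The third rotates one example toward one of many diffuse clusters, without changing its distance to any example outside that cluster.

## V. Upper Bounds

### A. Small Gaps

*Theorem 3:* Let all $\mathbf K_{ii}\le1$, and let $1\le u_0<u_1$. There is a procedure $\mathrm{FIND}(u_0,u_1)$, of expected cost $O(n+n^2/(u_1-u_0))$, that returns either "none" or an index $i$ with $\beta_{(i)}^2>u_0$, together with $\beta_{(i)}$. If $\hat\beta^2\ge u_1$, it returns "none" with probability at most $1/16$.

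The procedure uses a few columns of the squared kernel as a control variate. It then tests the rows sequentially, which avoids a union bound.

### B. Large Gaps

*Theorem 4:* If $20\max(1,b_0)\le b_1\le n$, small and large matrices can be distinguished at cost $O(n^2\max(1,b_0)/b_1^2)$.

A large row made of many weak entries can be detected from few samples. A large row made of strong entries forces other rows to exceed $b_0$, so it need not be found at all.

### C. Beyond the Threshold

*Theorem 5:* If $b_*<b_1\le n-1$, small and large matrices can be distinguished at cost $O(n^2/b_1^2+n/(b_1-b_*))$.

The dependence on $1/(b_1-b_*)$ is linear, whereas plain estimation of the Frobenius norm would make it quadratic. The proof constructs a statistic of three random examples whose mean moves away from the decision boundary as its variance grows.

*Proof of Theorem 1:* Part 1) of Theorem 2 gives $\Omega(\min\{n^2,n^2/b_1^2\})$. If $b_1>b_*$, part 2) gives the other term. If $b_1\le b_*$ and $m\le n/2$, part 3) gives the other term, capped at $n^2$. If $b_1\le b_*$ and $m>n/2$, that term is $O(n)$, and part 2) gives $\Omega(n)$.

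For the upper bound, (1) always gives $O(n^2)$, which suffices if $b_1<20$. Let $b_1\ge20$. If $b_1\ge20b_0$, use Theorem 4. Otherwise run $\mathrm{FIND}(\beta_0^2,\beta_1^2)$, stopped at ten times its expected-cost bound, and note that $\beta_1^2-\beta_0^2\ge b_1-b_0$. In both cases the cost is

$$O\left(\frac{n^2}{b_1^2}+\frac{n^2b_0}{b_1(b_1-b_0)}\right). \tag{2}$$

This settles $b_1\le b_*$. If $b_1>b_*$, then $b_0<b_1^2/(n-1)\le b_1/2$, so the second term of (2) is $O(n)$. This settles $b_*<b_1<b_*+1$, and Theorem 5 settles the rest. ■

## VI. Estimating KS for Model Selection

The criteria of [1] need the value of $\hat\beta$, with no thresholds given in advance.

*Theorem 6:* Let $0<\epsilon\le1/4$. There is an algorithm that, for every kernel matrix with $\kappa=\max_i\mathbf K_{ii}>0$, with probability at least $2/3$ returns a number in $[(1-\epsilon)\hat\beta,\hat\beta]$ at cost

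$$O\left(\min\left\{n^2,\ \frac{n^2\kappa^2}{\epsilon\hat\beta^2}\right\}\right).$$

Conversely, for each $2\le\beta\le\sqrt n/4$, every algorithm with this accuracy and success probability needs $\Omega(\min\{n^2,n^2/(\epsilon\beta^2)\})$ evaluations on some Gaussian kernel matrix with $\hat\beta=\beta$.

The upper bound does not require normalization, so it also covers the polynomial kernels used in [1].

*Theorem 7:* Let $2\le\alpha\le\sqrt n/6$. For normalized matrices, returning a number in $[\hat\beta/\alpha,\hat\beta]$ with probability at least $2/3$ takes $\Theta(n^2/\alpha^4)$ evaluations in the worst case, and the cost has the same order. An algorithm that reads only whole columns needs $\Omega(n^2/\alpha^2)$ evaluations.

*Remark 2:* In the worst case, the $O(n^2)$ bound of [1] is therefore optimal even for a constant-factor approximation. With $O(n)$ evaluations, the best factor has order $n^{1/4}$. Whole-column methods with that budget achieve only the trivial order $\sqrt n$.

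## VII. Discussion

### A. Positive Semidefiniteness

The gain from $\alpha^2$ to $\alpha^4$ depends on positive semidefiniteness. Without it, one could plant $\lceil b_1\rceil$ ones at random in a random row, and the matching column, of the identity matrix. For $1\le b_1\le n-1$, the coupling in Appendix A would then give $\Omega(n^2/b_1)$.

### B. Scope of the Model

The lower bounds do not cover algorithms that use the coordinates of the examples, such as random features or hashing-based density estimation [16], [17]. High dimension is also needed, because $O(nd)$ adaptively chosen exact distances determine all distances among $n$ points in $\mathbb R^d$. Our results concern the KS penalty and not the training of the candidate models. The constants have not been optimized.

## VIII. Conclusion

We determined the number of kernel evaluations needed to test the empirical KS of a normalized matrix, for all thresholds $1<\beta_0<\beta_1\le\sqrt n/2$, and derived optimal estimators. This answers the approximation question of [1] in the kernel query model. The optimal running time when the coordinates are available remains open.

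## Appendix A: Proof of Theorem 2

We use a standard coupling. Let $\mathbf K$ have $\hat\beta=\beta_0$. Let $\mathbf K'$ be a random large matrix, each entry of which differs from that of $\mathbf K$ with probability at most $p$. Run the algorithm on both with the same coins.

Given the coins, the first $q$ queries on $\mathbf K$ are fixed, and one of them meets a changed entry with probability at most $qp$. So the algorithm calls $\mathbf K'$ small with probability at least $2/3-qp$. Therefore

$$q\ge 1/(3p). \tag{3}$$

The same argument applies with columns in place of entries.

Rescale the points so that $K(\mathbf x,\mathbf x')^2=\exp(-\|\mathbf x-\mathbf x'\|^2)$. Let $\mathbf e_1,\dots,\mathbf e_n,\mathbf f_1,\dots,\mathbf f_n$ be orthonormal. For parts 1) and 2), take $\mathbf x_j=\rho\mathbf e_j$, where $e^{-\rho^2}=s:=b_*/(n-1)$. All off-diagonal entries equal $s$, so every $r_i$ equals $(n-1)s^2=b_0$.

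*Part 1):* Move a uniformly random set of $h=\lceil b_1\rceil+1$ points to $\rho\mathbf f_1$. A moved point has $r_i\ge h-1\ge b_1$. Only entries between two moved points change. Thus, an entry changes with probability at most $(h/n)^2$, and a column with probability $h/n$. Apply (3).

*Part 2):* Move a uniformly random set of $h=1+\lceil2(b_1-b_*)_+\rceil\le n$ points to the origin. A moved point has

$$r_i=(h-1)+(n-h)s=b_*+(h-1)(1-s).$$

If $b_1\le b_*$, this is at least $b_1$. If $b_1>b_*$, then $s\le1/2$ because $b_1\le n/4$, and it is again at least $b_1$. An entry changes with probability at most $2h/n\le4(1+(b_1-b_*)_+)/n$. Apply (3).

*Part 3):* Let $t=b_0/(18b_1)$, so that $m=\lceil9(b_1-b_0)/t\rceil$. Define $\sigma>0$ by $e^{-\sigma^2}=t$. Form $k=\lfloor n/(2m)\rfloor\ge n/(4m)$ clusters of $m$ indices each, and call the other $n_1\ge n/2$ indices singletons. Set

$$\mathbf x_i=\rho\mathbf e_i\ \ (i\text{ a singleton}),\qquad \mathbf x_j=(\rho+1)\mathbf f_c+\sigma\mathbf e_j\ \ (j\text{ in cluster }c).$$

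Put $w=e^{-\rho^2}$ and $W=\sum_j e^{-\|\mathbf x_j\|^2}$. Orthogonal points satisfy $\mathbf K_{ij}^2=e^{-\|\mathbf x_i\|^2}e^{-\|\mathbf x_j\|^2}$, so a singleton has $r_i=w(W-w)$. This is at least $n_1-1>b_0$ at $\rho=0$ and tends to zero as $\rho\to\infty$. Choose $\rho>0$ so that it equals $b_0$. Since $W\ge n_1w\ge4w$,

$$w^2\le\frac{b_0}{n_1-1}\le\frac23,\qquad wW\le\frac43b_0 .$$

A cluster member has $e^{-\|\mathbf x_j\|^2}\le w/e$, and hence

$$r_j\le\frac{wW}{e}+(m-1)t^2\le\frac{b_0}2+9(b_1-b_0)t\le b_0 .$$

Thus $\hat\beta=\beta_0$.

Now choose a singleton $i$ and a cluster $c$ uniformly, and move $\mathbf x_i$ to $\rho\mathbf f_c$. Its norm is unchanged, and it stays orthogonal to every point outside $c$. So only the entries between $i$ and $c$ change. Their squares rise from $(t/e)e^{-2\rho^2-2\rho}$ to $t/e$. Therefore $r_i$ rises by at least

$$\frac{mt}{e}(1-w^2)\ge\frac{mt}{9}\ge b_1-b_0 .$$

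Each entry changes with probability at most $1/(n_1k)\le8m/n^2$. Apply (3). ■

## Appendix B: Proof of Theorem 3

We first recall two facts on random walks; the first is a form of the bound in [15].

*Lemma 2:* Let $Y_1,Y_2,\dots$ be i.i.d. with variance at most $v$ and partial sums $S_t$. Let $\tau=\inf\{t\ge1:S_t\le0\}$ and $g>0$.

1) If $\mathbb EY_1\le-g$, then $\mathbb E\tau\le1+v/g^2$.
2) If $\mathbb EY_1\ge g$, then $\mathbb P(\tau<\infty)\le v/g^2$.

*Proof:* For 1), let $h=-\mathbb EY_1$ and $\tau'=\min(\tau,M)$. Since $S_{\tau'-1}\ge0$, we have $-S_{\tau'}\le(\sum_{t\le\tau'}Y_t^2)^{1/2}$. Wald's identity and Jensen's inequality give $h\,\mathbb E\tau'\le((v+h^2)\mathbb E\tau')^{1/2}$. Rearrange and let $M\to\infty$. For 2), apply Doob's maximal inequality to the square of the reverse martingale $S_t/t-\mathbb EY_1$. ■

*Proof of Theorem 3:* Let $\psi_j=\phi_j\otimes\phi_j$ and $\mu=n^{-1}\sum_j\psi_j$. Then $\langle\psi_i,\psi_j\rangle=\mathbf K_{ij}^2$ and $\|\psi_j\|\le1$. By (1),

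$$\langle\psi_i,\mu\rangle=F_i(\beta_{(i)}^2),\qquad F_i(u)=\frac{\mathbf K_{ii}^2+u-\mathbf K_{ii}\sqrt u}{n}.$$

We have $F_i'\ge1/(2n)$ on $u\ge\mathbf K_{ii}^2$, a range containing $\beta_{(i)}^2$, $u_0$, and $u_1$. Put $\theta_i=(F_i(u_0)+F_i(u_1))/2$ and $g=(u_1-u_0)/(4n)$. Then $\langle\psi_i,\mu\rangle-\theta_i$ is at most $-g$ if $\beta_{(i)}^2\le u_0$, and at least $g$ if $\beta_{(i)}^2\ge u_1$.

Let $k=\lceil4/g\rceil$. It suffices to achieve expected cost $O(nk)$. If $k\ge n$, use (1). Otherwise proceed as follows.

*Step 1 (Landmarks):* Draw $j_1,\dots,j_k$ independently and uniformly, and read these columns and the diagonal. Define $P_0=I$ and $P_l=(I-\psi_{j_l}\psi_{j_l}^T)P_{l-1}$. Let $P=P_\nu$, with $\nu$ independent and uniform on $\{0,\dots,k-1\}$. For every $i$,

$$\|P_l\psi_i\|^2\le\|P_{l-1}\psi_i\|^2-\langle P_{l-1}\psi_i,\psi_{j_l}\rangle^2 .$$

Sum over $l$ and use the independence of $j_l$ and $P_{l-1}$. This gives

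$$\mathbb Ev_i\le\frac1k,\qquad v_i:=\frac1n\sum_j\langle P\psi_i,\psi_j\rangle^2. \tag{4}$$

*Step 2 (Estimates of $\mu$):* For $t=1,\dots,N=\lceil n/k\rceil$, let $\hat\mu_t$ be the mean of $k$ fresh uniform draws from $\psi_1,\dots,\psi_n$. Set

$$\xi_t=\mu+P^T(\hat\mu_t-\mu)=\hat\mu_t+(I-P^T)(\mu-\hat\mu_t).$$

Given $P$, the variables $\langle\psi_i,\xi_t\rangle$ are i.i.d. in $t$, with mean $\langle\psi_i,\mu\rangle$ and variance at most $v_i/k$.

For any $y$, we have $(I-P^T)y=\sum_{l\le\nu}c_l\psi_{j_l}$, where

$$c_l=\langle\psi_{j_l},y\rangle-\sum_{l<l'\le\nu}c_{l'}\langle\psi_{j_l},\psi_{j_{l'}}\rangle .$$

The numbers $\langle\psi_{j_l},\mu\rangle$ are computed once from the landmark columns. After that, $O(k^2)$ operations express each $\xi_t$ as a combination of at most $2k$ of the $\psi_j$. The total preparation cost is $O(nk)$, and each $\langle\psi_i,\xi_t\rangle$ then costs $O(k)$.

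*Step 3 (Scan):* Treat the rows in turn. For row $i$, step $t$ computes

$$S_t=\sum_{l\le t}(\langle\psi_i,\xi_l\rangle-\theta_i).$$

After each step, read the whole row with probability $k/n$, and read it in any case if $t=N$. If the row is read, return $i$ when $\beta_{(i)}^2>u_0$ and discard it otherwise. If it is not read, discard it when $S_t\le0$. Return "none" if all rows are discarded.

A row with $\beta_{(i)}^2\ge u_1$ is discarded with probability at most $\mathbb Ev_i/(kg^2)\le1/16$, by Lemma 2 and (4). This proves correctness.

Charge each forced reading to the $N$ steps preceding it. Every step then has expected cost $O(k)$. A row with $\beta_{(i)}^2\le u_0$ takes at most $1+1/16$ steps in expectation, again by Lemma 2 and (4). Each step on any other row ends the procedure with probability at least $k/n$, so these rows together take at most $n/k$ steps in expectation. The expected cost is $O(nk)$. ■

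## Appendix C: Proof of Theorem 4

For $p_0,\gamma\in(0,1]$, a *$(p_0,\gamma)$-walk* starts at 1 and makes independent trials with some success probability $p$. Each trial subtracts $(1+\gamma)p_0$, and each success adds 1. The walk stops when its value is at most zero.

*Lemma 3:* If $p\le p_0$, the expected length of the walk is at most $3/(\gamma p_0)$. If $p\ge(1+3\gamma)p_0$, the walk never stops with probability at least $\gamma/2$.

*Proof:* In the first case the drift is at most $-\gamma p_0$ and the value stays above $-2$, so Wald's identity applies. In the second case $p\ge(1+\gamma)^2p_0$. Since $1-e^{-\gamma}\ge\gamma/(1+\gamma)$, an increment $Y$ satisfies

$$\mathbb Ee^{-\gamma Y}\le\exp\left(\gamma(1+\gamma)p_0-\frac{p\gamma}{1+\gamma}\right)\le1 .$$

By the maximal inequality for nonnegative supermartingales, the walk stops with probability at most $e^{-\gamma}\le1-\gamma/2$. ■

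We turn walks into tests by a *cutoff*. Suppose that a procedure has expected cost at most $T$ on inputs of one kind, and runs forever with probability at least $c$ on inputs of a second kind. Run $\lceil5/c\rceil$ copies in sequence, and declare the second kind once the total cost exceeds $100\lceil5/c\rceil T$. Both error probabilities are at most $1/100$.

*Lemma 4:* Fix $\gamma\in(0,1]$, and let $0<u\le n$ and $0<w\le n^2$. The cases

$$\max_ir_i\le u\qquad\text{and}\qquad\sum_{i:\,r_i\ge(1+3\gamma)u}r_i\ge w$$

can be distinguished with error at most $1/100$ at cost at most $C_\gamma n^2/w$, where $C_\gamma$ depends only on $\gamma$.

*Proof:* A trial in row $i$ draws $j$ uniformly and succeeds with probability $\mathbf K_{ij}^2\mathbf 1\{j\ne i\}$, so $p=r_i/n$. Draw $i$ uniformly and make one trial. If it succeeds, run a $(u/n,\gamma)$-walk in row $i$.

In the first case this uses at most $1+3/\gamma$ trials in expectation. In the second it runs forever with probability at least $\gamma w/(2n^2)$. Repeat it $\lceil n^2/w\rceil$ times and apply the cutoff. ■

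*Proof of Theorem 4:* Put $u=\max(1,b_0)$ and $h=20u/b_1\le1$. We run two tests and answer "large" if either one does.

*Test 1:* Let $p_0=b_1/(8hn)$, and skip this test if $p_0>1$. A trial in row $i$ draws $j$ uniformly. It succeeds with probability $\mathbf K_{ij}^2/h$ if $j\ne i$ and $\mathbf K_{ij}^2\le h$, and it fails otherwise. Run a $(p_0,1)$-walk in every row, and apply the cutoff. In a small matrix every row has $p\le u/(hn)\le p_0$. So the cost is $O(n/p_0)=O(n^2u/b_1^2)$.

*Test 2:* Apply Lemma 4 with this $u$, with $\gamma=1$, and with $w=b_1^2/8$.

Each test errs on a small matrix with probability at most $1/100$. Now let $r_i\ge b_1$, and put

$$J=\{j\ne i:\mathbf K_{ij}^2>h\},\qquad H=\sum_{j\in J}\mathbf K_{ij}^2 .$$

If $H\le b_1/2$, the trials of Test 1 in row $i$ have $p\ge b_1/(2hn)=4p_0$. In particular, the test is not skipped, and it answers "large" with probability at least $0.99$.

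If $H>b_1/2$, Lemma 1 gives

$$\sum_{j\in J}(1+r_j)\ge\|\mathbf K_{JJ}\|_F^2\ge H^2 .$$

Since $|J|\le H/h$,

$$\sum_{j:\,r_j\ge4u}r_j\ge H^2-5u|J|\ge H^2-\frac{Hb_1}4\ge\frac{b_1^2}8 .$$

So Test 2 answers "large" with probability at least $0.99$. ■

## Appendix D: Proof of Theorem 5

If $b_1>2b_*$, increase $b_0$ until $b_1=2b_*$. This only enlarges the class of small matrices, and the claimed cost becomes $O(n^2/b_1^2)$. We may therefore assume $b_1\le2b_*$. Put

$$s=\frac{b_*}{n-1}<1,\qquad\delta=\frac{b_1-b_*}{ns}.$$

We must achieve cost $O(s^{-2}+1/(s\delta))$.

Define $X_{ii}=1$ and $X_{ij}=|\mathbf K_{ij}|/s$ for $i\ne j$. Let $D_{ij}=X_{ij}-1\in[-1,1/s]$. In this appendix, $\mathbb E$ averages over independent uniform indices, and $\|\cdot\|$ is the corresponding $L^2$ norm. Matrices act by $(Xg)_i=\mathbb E_jX_{ij}g_j$, so their operator norm is at most $\|\cdot\|$. Set

$$z_i=1-\mathbb E_jX_{ij}^2=\frac{b_0-r_i}{ns^2}.$$

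A small matrix has all $z_i\ge0$.

Let $\Lambda$ be the top eigenvalue of the operator $X$, with eigenvector $g\ge0$ and $\|g\|=1$. Taking absolute values of entries cannot lower a top eigenvalue. Hence Lemma 1 gives

$$r_i\le\lambda_{\max}(\mathbf K-\mathbf I)\le s(n\Lambda-1)\quad\text{for all } i. \tag{5}$$

In particular, a large matrix has $\Lambda\ge1+\delta$.

Let $\zeta=1/100$. First compare the mean of $O(s^{-2})$ samples of $D_{ij}^2$ with $\zeta^2/2$. The variance of one sample is at most $s^{-2}\|D\|^2$. By Chebyshev's inequality, we obtain one of the assertions "$\|D\|>\zeta/2$" and "$\|D\|\le\zeta$," and it is true with probability at least $0.99$. We continue according to that assertion.

*Case 1 ($\|D\|>\zeta/2$):* Suppose that the matrix is large, and put $\omega=\mathbb E(-z_i)_+$. Since $\Lambda\ge1$, the Cauchy–Schwarz inequality gives $g_i^2\le1-z_i$. Therefore

$$\|g-1\|^2\le\mathbb E|g_i^2-1|=2\,\mathbb E(g_i^2-1)_+\le2\omega .$$

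Also $\|X-g\otimes g\|^2=\|X\|^2-2\Lambda+1\le\omega$. Thus $\|D\|\le\sqrt\omega+2\sqrt{2\omega}\le4\sqrt\omega$, and so $\omega\ge\omega_0:=\zeta^2/64$. It follows that

$$\sum_i(r_i-b_0)_+=n^2s^2\omega\ge nb_0\omega_0 .$$

The rows with $r_i<(1+\omega_0/2)b_0$ contribute at most $nb_0\omega_0/2$ to this sum. Lemma 4, with $u=b_0$, $\gamma=\omega_0/6$, and $w=nb_0\omega_0/2$, therefore distinguishes small from large at cost $O(n/b_0)=O(s^{-2})$.

*Case 2 ($\|D\|\le\zeta$):* Put $d_i=\mathbb E_jD_{ij}$ and $a=\mathbb Ed_i$, so that $|a|\le\zeta$. We show that

$$\Gamma=a+1.02\|d\|^2$$

separates the two classes, and then build a test from it.

*Step 1 (Large matrices):* The eigenvalue equation reads $(\Lambda-D)g=(\mathbb Eg)\mathbf 1$, with $\mathbb Eg>0$. Hence $\langle\mathbf 1,(\Lambda-D)^{-1}\mathbf 1\rangle=1$. Using

$$(\Lambda-D)^{-1}=\Lambda^{-1}+\Lambda^{-2}D+\Lambda^{-2}D(\Lambda-D)^{-1}D,$$

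we obtain

$$\delta\le\Lambda^2-\Lambda=a+\langle d,(\Lambda-D)^{-1}d\rangle\le a+\frac{\|d\|^2}{1-\zeta}\le\Gamma. \tag{6}$$

*Step 2 (Small matrices):* Here $0\le z_i=-2d_i-\mathbb E_jD_{ij}^2$. Therefore $d_i\in[-1,0]$, $\|d\|^2\le|a|$, and $\mathbb Ez_i+\|D\|^2=2|a|$.

Write $D_{ij}=d_i+d_j-a+R_{ij}$, where $R$ has zero row and column means. Then $\|D\|^2=2\|d\|^2-a^2+\|R\|^2$, so

$$\mathbb Ez_i+\|R\|^2=2|a|-2\|d\|^2+a^2. \tag{7}$$

For every row,

$$|d_i|\le2|d_i|-d_i^2=z_i+\operatorname{var}_jD_{ij}\le z_i+2\|d\|^2+2\,\mathbb E_jR_{ij}^2 .$$

Multiply by $|d_i|\le1$ and average over $i$. This gives

$$\|d\|^2\le2(\mathbb Ez_i+\|R\|^2)+2a^2 .$$

With (7), we obtain $5\|d\|^2\le4|a|+4a^2$, so $\|d\|^2\le0.808|a|$. Therefore

$$\Gamma\le-0.17|a|\le-0.08\|D\|^2. \tag{8}$$

*Step 3 (Truncation):* For both classes $\Lambda\le1+\zeta$, so (5) gives $r_i\le2ns$. Hence

$$\mathbb E_jD_{ij}^2\le1+\mathbb E_jX_{ij}^2\le4/s .$$

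Put $L=10^6/s$, and define

$$\bar D_{ij}=\min(D_{ij},\sqrt L),\qquad\bar d_i=\mathbb E_j\bar D_{ij},\qquad G=\|\bar D\|^2\le\|D\|^2 .$$

By the Cauchy–Schwarz and Markov inequalities,

$$(d_i-\bar d_i)^2\le\mathbb P_j(D_{ij}>\sqrt L)\,\mathbb E_jD_{ij}^2\le4\cdot10^{-6}\,\mathbb E_j\bar D_{ij}^2 .$$

Thus $\|d-\bar d\|\le0.002\sqrt G$. Since $\|\bar d\|\le\sqrt G$,

$$\big|\,\|d\|^2-\|\bar d\|^2\big|\le0.005\,G. \tag{9}$$

*Step 4 (The test):* For independent uniform $i,j,l$, two kernel evaluations give

$$Z=D_{ij}+1.02\,\bar D_{ij}\bar D_{il}+0.02\,\bar D_{ij}^2 .$$

By (9), $\Gamma+0.01G\le\mathbb EZ\le\Gamma+0.03G$. By (6) and (8), a large matrix has $\mathbb EZ\ge\delta+0.01G$, and a small one has $\mathbb EZ\le-0.05G$.

Moreover, $D_{ij}^2\le\bar D_{ij}^2/s$ and $\bar D_{ij}^2\le L$, so $\mathbb EZ^2=O(G/s)$. Compare the mean of $N$ independent copies of $Z$ with $\delta/2$. By Chebyshev's inequality, the error probability is

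$$O\left(\frac{G/s}{N(\delta/2+0.01G)^2}\right)=O\left(\frac1{Ns\delta}\right).$$

So $N=O(1/(s\delta))$ makes it at most $1/100$. ■

## Appendix E: Proof of Theorem 6

Read the diagonal and rescale so that $\kappa=1$. By (1), $B:=\hat\beta^2\le2n$. We maintain a value $U=\beta_{(i)}^2\le B$, starting from a row with $\mathbf K_{ii}=1$, so that $U\ge1$.

Level $\ell=0,1,\dots$ uses $\Delta_\ell=n2^{-\ell}$ and consists of rounds. Its $j$th round calls $\mathrm{FIND}(U+\Delta_\ell,U+2\Delta_\ell)$ up to $j$ times. As soon as a call returns an index, we update $U$ and begin the next round. If all $j$ calls return "none," the level ends. We output $\sqrt U$ after the first level that ends with $2\Delta_\ell\le\epsilon U$.

For the analysis, let the levels continue indefinitely. Let $G_\ell=(B-U)/\Delta_\ell$ at the start of level $\ell$, so that $G_0\le2$. The level makes at most $(G_\ell+1)^2$ calls. Given the past, it ends with $B-U>2\Delta_\ell$ with probability at most $\sum_{j\ge1}16^{-j}=1/15$. Otherwise $G_{\ell+1}\le4$, and in every case $G_{\ell+1}\le2G_\ell$. Hence

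$$\mathbb EG_{\ell+1}^2\le16+\tfrac4{15}\,\mathbb EG_\ell^2 .$$

So $\mathbb EG_\ell^2\le22$, and level $\ell$ has expected cost $O(n2^\ell)$.

Let $\ell^*$ be the first level with $2\Delta_\ell\le\epsilon B$. The algorithm cannot stop earlier. With probability at least $14/15$, that level ends with $U\ge(1-\epsilon)B$. The algorithm then stops by level $\ell^*+1$ with a correct output. The expected cost through that level is $O(n^2/(\epsilon B))$, so Markov's inequality gives the stated guarantee. If the cost reaches $n^2$, switch to (1).

For the converse, take $\beta_0=\beta$ and $\beta_1=(1+2\epsilon)\beta\le\sqrt n/2$. The estimator distinguishes small from large, because $(1-\epsilon)(1+2\epsilon)>1$. We have

$$b_1/b_0\le4.5,\qquad b_1-b_0\le5\epsilon\beta^2,\qquad b_1^2/b_0\le11\beta^2\le n-1 .$$

Thus $b_1\le b_*$ and $m=O(1+\epsilon\beta^2)$ in Theorem 2. If $m\le n/2$, part 3) gives the claim. Otherwise $\epsilon\beta^2=\Omega(n)$, and part 2) gives it. ■

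## Appendix F: Proof of Theorem 7

An estimator with factor $\alpha$ distinguishes $\beta_0=2$ from $\beta_1=3\alpha$. Both lower bounds follow from part 1) of Theorem 2.

For the upper bound, use (1) if $\alpha<9$. Otherwise, for $\ell=1,2,\dots$, take $\beta_0=2^\ell$ and $\beta_1=\alpha2^{\ell-1}$. Then $b_0\ge2$ and $b_1/b_0\ge\alpha^2/4>20$.

If $b_1>n$, we know that $\hat\beta<\beta_1$ without any query. If $b_1\le n$, a majority of $O(\ell)$ runs of Theorem 4 asserts either $\hat\beta>\beta_0$ or $\hat\beta<\beta_1$, and the assertion is false with probability at most $4^{-\ell}$. The total cost is

$$O\Big(\sum_{\ell\ge1}\ell\,4^{-\ell}\,\frac{n^2}{\alpha^4}\Big)=O\Big(\frac{n^2}{\alpha^4}\Big).$$

Output $2^\ell$ for the largest $\ell$ that asserts $\hat\beta>2^\ell$, with $\ell=0$ if there is none. With probability at least $2/3$ all assertions are true, and then $2^\ell\le\hat\beta<\alpha2^\ell$. ■
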